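\documentclass[a4paper]{amsart}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\mathrm d}
\newcommand{\norm}[1]{\|#1\|}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}

\begin{document}

\title[The Weiss condition and weak admissibility]
{The Weiss condition and weak admissibility: elementary proofs for
analytic semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Haak's theorem that, for bounded analytic
semigroups, the Weiss condition characterises
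$L^{2,\infty}$--admissibility. It uses no interpolation, functional
calculus or duality. We also reprove, without Fourier analysis, that
the theorem is sharp: for each finite $q$, some exponentially stable
analytic semigroup on a Hilbert space has a scalar observation
operator that satisfies the Weiss condition but is not
$L^{2,q}$--admissible. Finally, we show that such an example has to
depend on $q$.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ and $Y$ be complex Banach spaces. The subject of this note is
the observed system
\begin{equation}\label{eq:system}
 x'(t)+Ax(t)=0,\qquad x(0)=x_0,\qquad y(t)=Cx(t)\qquad(t>0).
\end{equation}
Throughout, $-A$ generates a bounded $C_0$--semigroup $T(\cdot)$ on
$X$, and the observation operator $C\colon D(A)\to Y$ is linear and
bounded for the graph norm. One would like to control the output
$y=CT(\cdot)x_0$ by the norm of $x_0$ in $X$.

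\begin{definition}
Let $\mathcal Y$ be a quasi-normed space of $Y$--valued functions on
$(0,\infty)$. We call $C$ \emph{$\mathcal Y$--admissible} if there is
an $N>0$ such that
\[
 \norm{CT(\cdot)x}_{\mathcal Y}\le N\norm{x},\qquad x\in D(A).
\]
\end{definition}

For us $\mathcal Y$ will be a Lorentz space $L^{2,q}$, and only its
definition is needed. Let $f\colon(0,\tau)\to Y$ be measurable, where
$0<\tau\le\infty$, and let $f^*$ be the non-increasing rearrangement
of $\norm{f(\cdot)}$. For $1\le q<\infty$ put
\[
 \norm{f}_{2,q}^q=\int_0^\tau\bigl(t^{1/2}f^*(t)\bigr)^q\,\frac{\ud t}{t},
 \qquad
 \norm{f}_{2,\infty}=\sup_{\alpha>0}\,\alpha\,
 \bigl|\{t:\norm{f(t)}>\alpha\}\bigr|^{1/2}.
\]
The spaces so defined increase with $q$, and $L^{2,2}=L^2$. The
function $t^{-1/2}$ has quasi-norm $1$ in $L^{2,\infty}(0,\infty)$.

A $C_0$--semigroup is \emph{bounded analytic} if it has a bounded
holomorphic extension to a sector around $(0,\infty)$. Equivalently
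\cite[Theorem II.4.6]{EN}, $T(t)X\subset D(A)$ for $t>0$ and, for some
$M\ge1$,
\begin{equation}\label{eq:analytic}
 \norm{T(t)}\le M,\qquad \norm{tAT(t)}\le M,\qquad t>0.
\end{equation}
Exponentially stable analytic semigroups belong to this class, because
$tAT(t)=AT(1)\cdot tT(t-1)$ for $t\ge1$.

\section{The Weiss condition and the size of the output}

\begin{definition}
The pair $(A,C)$ satisfies the \emph{Weiss condition} if there is a
$W>0$ such that
\begin{equation}\label{eq:weiss}
 \norm{C(\la+A)^{-1}}\le W(\Re\la)^{-1/2},\qquad \Re\la>0.
\end{equation}
\end{definition}

The orbit of $x\in D(A)$ is bounded and continuous in the graph norm,
so
\begin{equation}\label{eq:laplace}
 C(\la+A)^{-1}x=\int_0^\infty e^{-\la t}\,CT(t)x\,\ud t,
 \qquad \Re\la>0.
\end{equation}
Hence \eqref{eq:weiss} is necessary for $L^2$--admissibility. Weiss
\cite{W} conjectured that it is also sufficient in Hilbert spaces.
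Le~Merdy \cite{LM} proved sufficiency for bounded analytic semigroups
with upper square function estimates, while Jacob and Zwart \cite{JZ}
found a counterexample to the conjecture with $Y=\CC$. Haak
\cite[Theorem 2.3]{H} showed what remains true without square function
estimates. His statement assumes exponential stability, which we shall
not need.

\begin{theorem}\label{thm:main}
Let $T(\cdot)$ be a bounded analytic semigroup on a Banach space $X$.
For an observation operator $C$, each of the following assertions
implies the other two.
\begin{enumerate}
\item $(A,C)$ satisfies the Weiss condition.
\item $\norm{CT(t)}\le Kt^{-1/2}$ for some $K>0$ and all $t>0$.
\item $C$ is $L^{2,\infty}$--admissible.
\end{enumerate}
\end{theorem}

In \cite{H}, both (a) and (b) are identified with the boundedness of
$C$ on the real interpolation space $(X,D(A))_{1/2,1}$, the former by
\cite[Corollary 4.7]{HHK}. The implication (c)$\Rightarrow$(a) is an
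argument of Kunstmann that combines \eqref{eq:laplace} with the
duality of $L^{2,1}$ and $L^{2,\infty}$. The equivalence of (a) and
(b) is also found in Bounit, Driouich and El-Mennaoui \cite{BDE}; see
the account in \cite{Wa}. Hosfeld, Jacob and Schwenninger
\cite[Theorem 4.9]{HJS} give an Orlicz space version of the theorem for
bounded analytic semigroups.

Below, interpolation is replaced by the identity
$e^{-z}=(1+z)^{-1}\cdot(1+z)e^{-z}$, and duality by the level set
computation familiar from Kolmogorov's inequality. We claim no
priority for either device. In particular, the same factorisation,
with additional fractional powers of $z$, occurs in the functional
calculus argument by which Haak and Kunstmann \cite{HK} extend
Le~Merdy's theorem. If these powers are omitted and $C$ is attached to
the resolvent factor, no calculus is required.

The second result of Haak \cite[Theorem 2.4]{H} is that no finite
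index can replace $\infty$ in (c).

\begin{theorem}\label{thm:sharp}
Let $1\le q<\infty$. There are a Hilbert space $H$, an exponentially
stable analytic semigroup on $H$, an observation operator
$C\colon D(A)\to\CC$ satisfying the Weiss condition, and a vector
$x\in H$ such that $CT(\cdot)x\notin L^{2,q}(0,\tau)$ for every
$\tau>0$.
\end{theorem}

Following \cite{JZ}, Haak uses a diagonal system $Ae_k=4^ke_k$,
$Ce_k=2^k$ on a conditional basis. We keep this system, as well as his
final lower bound for the output. The difficulty lies in the basis. In
\cite{H} it is Babenko's weighted trigonometric system, whose basis
property rests on a weighted estimate for the conjugate function
\cite{B}. The coefficients of $x$ are then oscillatory integrals,
whose sign and size must be determined (see \cite[Lemma 3.5]{A} for a
shorter treatment of these integrals). We build $H$ from indicator
functions of dyadic intervals instead. The basis property then follows
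from the triangle inequality, and the coefficients of $x$ are explicit.
Dyadic constructions of conditional bases have a precedent in
Olevski\u{\i}'s use of Haar matrices \cite{O}. The passage from a
basis to a semigroup by partial summation is standard; compare
\cite{BC}.

The order of the quantifiers in Theorem~\ref{thm:sharp} is that of the
proof in \cite{H}, where $q$ is fixed first. The wording of
\cite[Theorem 2.4]{H} leaves the Weiss condition implicit and suggests
one system for all finite $q$. Without the Weiss condition this is
easy. On $\ell^2(\NN_0)$ take $Ae_k=4^ke_k$, $Ce_k=3^k$ and
$x_k=(2/3)^k$; then
\[
 CT(t)x=\sum_{k\ge0}2^ke^{-4^kt}\ge(2e)^{-1}t^{-1/2},\qquad 0<t\le1.
\]
With the Weiss condition it is impossible, as the next result shows.

\begin{proposition}\label{prop:finite}
Let $T(\cdot)$ be a bounded analytic semigroup on a Hilbert space $H$.
There is a finite $q$, depending only on the constant $M$ in
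\eqref{eq:analytic}, with the following property. If $C$ satisfies the
Weiss condition, then $x\mapsto CT(\cdot)x$ is bounded from $H$ to
$L^{2,q}(0,\infty;Y)$.
\end{proposition}

This is a semigroup analogue of the theorem of
Gurari\u{\i}--Gurari\u{\i} \cite{GG} and James \cite{J} on bases in
superreflexive spaces, and we adapt their halving argument. The
proposition is not used in the proofs of the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a)$\Rightarrow$(b). By \eqref{eq:weiss} at $\la=1/t$ and
\eqref{eq:analytic},
\[
 \norm{CT(t)}\le\norm{C(\tfrac1t+A)^{-1}}\,\norm{(\tfrac1t+A)T(t)}
 \le Wt^{1/2}\cdot\frac{2M}{t}=2MWt^{-1/2}.
\]

(b)$\Rightarrow$(c). This holds with $N=K$, since
$\norm{t^{-1/2}}_{2,\infty}=1$.

(c)$\Rightarrow$(a). Let $\sigma=\Re\la>0$ and let $x\in D(A)$,
$\norm x\le1$. The set $E_\alpha=\{t:\norm{CT(t)x}>\alpha\}$ has
measure at most $N^2/\alpha^2$. By \eqref{eq:laplace} and Tonelli's
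theorem,
\[
 \norm{C(\la+A)^{-1}x}
 \le\int_0^\infty\!\!\int_{E_\alpha}e^{-\sigma t}\,\ud t\,\ud\alpha
 \le\int_0^\infty\min\Bigl\{\frac1\sigma,\frac{N^2}{\alpha^2}\Bigr\}\,\ud\alpha
 =\frac{2N}{\sqrt\sigma}.
\]
As $C(\la+A)^{-1}$ is bounded and $D(A)$ is dense, (a) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $\eps=1/(2q)$ and $L=\sum_{d\ge0}2^{-\eps d}$.

\smallskip\noindent\emph{The space.}
Let $\cD$ be the family of dyadic intervals $[j2^n,(j+1)2^n)$ in
$\NN_0$, where $j,n\ge0$. For $a\in\ell^2(\cD)$ define a sequence $Sa$
by
\[
 (Sa)_k=\sum_{I\in\cD,\ I\ni k}|I|^{-\eps}a_I,\qquad k\in\NN_0.
\]
Each $k$ lies in exactly one dyadic interval of each length $2^n$, so
$S\colon\ell^2(\cD)\to\ell^\infty$ has norm at most $L$. Let $H$ be
the range of $S$, with the norm $\norm x=\inf\{\norm a_2:Sa=x\}$. It
is isometric to $\ell^2(\cD)/\ker S$, hence a Hilbert space, and
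\begin{equation}\label{eq:coord}
 |x_k|\le L\norm x,\qquad x\in H,\ k\in\NN_0.
\end{equation}
Finitely supported sequences are dense in $H$, since $Sa$ is finitely
supported whenever $a$ is.

Let $P_m$ be multiplication by the indicator function of $[0,m)$. We
claim that
\begin{equation}\label{eq:trunc}
 \norm{P_m}_{H\to H}\le L,\qquad m\ge1.
\end{equation}
The binary expansion of $m$, read from the leading digit, partitions
$[0,m)$ into a family $\cJ$ of dyadic intervals of distinct lengths.
Write $J^d$ for the dyadic interval of length $2^d|J|$ that contains
$J$. Given $a\in\ell^2(\cD)$, set
\[
 b_J=\sum_{d\ge0}2^{-\eps d}a_{J^d}\quad(J\in\cJ),\qquad
 b_I=a_I\quad(I\subsetneq J\in\cJ),
\]
and $b_I=0$ for all other $I$. Since
$|J|^{-\eps}b_J=\sum_{I\supset J}|I|^{-\eps}a_I$, we have $Sb=P_mSa$.
The unchanged entries and the terms with $d=0$ together form a
restriction of $a$. For fixed $d\ge1$ the intervals $J^d$, $J\in\cJ$,
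are distinct, so $(a_{J^d})_{J\in\cJ}$ also has $\ell^2$--norm at most
$\norm a_2$. The triangle inequality gives $\norm b_2\le L\norm a_2$,
which proves \eqref{eq:trunc}.

\smallskip\noindent\emph{The system.}
For $\Re z>0$ let
\[
 T(z)=\sum_{m\ge1}\bigl(e^{-4^{m-1}z}-e^{-4^mz}\bigr)P_m,
 \quad\text{so that}\quad (T(z)x)_k=e^{-4^kz}x_k.
\]
By \eqref{eq:trunc} the series converges locally uniformly in operator
norm, and
\[
 \norm{T(z)}\le L\int_1^\infty|ze^{-sz}|\,\ud s
 =L\,\frac{|z|}{\Re z}\,e^{-\Re z}.
\]
Strong continuity at $0$ is clear on finitely supported sequences and
extends to $H$ by density. Thus $T(\cdot)$ is an exponentially stable,
bounded analytic semigroup.

The coordinate functionals are continuous, so $(Ax)_k=4^kx_k$ for
$x\in D(A)$. By \eqref{eq:coord}, the formula
\[
 Cx=\sum_{k\ge0}2^kx_k=\sum_{k\ge0}2^{-k}(Ax)_k
\]
defines a bounded functional on $D(A)$. Moreover
$2^ke^{-4^kt}\le2\int_{2^{k-1}}^{2^k}e^{-ts^2}\ud s$, whence
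\[
 |CT(t)x|\le L\norm x\sum_{k\ge0}2^ke^{-4^kt}
 \le L\sqrt{\pi/t}\,\norm x,\qquad x\in H.
\]
The Weiss condition follows from Theorem~\ref{thm:main}.

\smallskip\noindent\emph{The initial state.}
Let $a_I=|I|^{-\eps}$ for $I=[2^n,2^{n+1})$, $n\ge0$, and $a_I=0$
otherwise. Then $a\in\ell^2(\cD)$, and $x=Sa\in H$ is given by $x_0=0$
and $x_k=2^{-n/q}$ for $2^n\le k<2^{n+1}$. In particular, $x_k\ge0$
and $\sum_kx_k^q=\infty$.

The output $y(t)=\sum_k2^ke^{-4^kt}x_k$ is positive, continuous and
decreasing, so it equals its rearrangement. Keeping only the $k$-th
term shows that $t^{1/2}y(t)\ge x_k/(2e)$ for $4^{-k-1}<t<4^{-k}$.
Therefore
\[
 \int_0^\tau\bigl(t^{1/2}y(t)\bigr)^q\,\frac{\ud t}{t}
 \ge\frac{\log4}{(2e)^q}\sum_{k:\,4^{-k}\le\tau}x_k^q=\infty.
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Write $Q(t)=tAT(t)$ and $\ud\mu=\ud t/t$. We have
\[
 Q(t)T(s)=tAT(t+s),\qquad
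 Q(t)(1-T(s))=t\int_t^{t+s}\bigl(AT(\rho/2)\bigr)^2\,\ud\rho,
\]
and so, by \eqref{eq:analytic},
\begin{equation}\label{eq:cut}
 \norm{Q(t)T(s)}\le M\,\frac ts,\qquad
 \norm{Q(t)(1-T(s))}\le4M^2\,\frac st.
\end{equation}
Let $\varphi(\ell)$ be the supremum of
$\norm{\int_EQ(t)^*f(t)\,\ud\mu(t)}$ over Borel sets
$E\subset(0,\infty)$ with $\mu(E)\le\ell$ and strongly measurable
$f\colon E\to H$ with $\norm{f(t)}\le1$. Then $\varphi$ is
non-decreasing and $\varphi(\ell)\le M\ell$.

Consider such an integral with $\mu(E)\le2\ell$. Choose $s>0$ so that
$E\cap(s,\infty)$ and $E\cap(0,s]$ have measure at most $\ell$, and
let $u$ and $v$ be the respective parts of the integral. With
$P=T(s)^*$, integration of \eqref{eq:cut} gives $\norm{Pv}\le M$ and
$\norm{u-Pu}\le4M^2$. Hence
\[
 \norm u=\norm{P(u-v)+Pv+(u-Pu)}\le M\norm{u-v}+5M^2,
\]
so that $\norm{u-v}^2\ge\norm u^2/(2M^2)-25M^2$. By the parallelogram
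law,
\[
 \norm{u+v}^2\le\Bigl(2-\frac1{2M^2}\Bigr)\norm u^2+2\norm v^2+25M^2.
\]
Define $\theta\in(\frac12,1)$ by $4^\theta=4-1/(2M^2)$. Since
$\norm u,\norm v\le\varphi(\ell)$ and $4^\theta\ge2$, we obtain
\[
 \varphi(2\ell)^2+25M^2\le4^\theta\bigl(\varphi(\ell)^2+25M^2\bigr).
\]
Iterating from $\ell=1$, and using $\varphi(\ell)\le M\ell$ for
$\ell\le1$, we find $c=c(M)$ such that $\varphi(\ell)\le c\ell^\theta$
for all $\ell>0$.

Now let $\norm x\le1$ and $g(t)=\norm{Q(t)x}$. If
$E\subset\{g>\alpha\}$ has finite measure, the choice
$f(t)=Q(t)x/g(t)$ yields
\[
 \alpha\mu(E)\le\int_Eg\,\ud\mu
 =\Bigl\langle x,\int_EQ(t)^*f(t)\,\ud\mu(t)\Bigr\rangle
 \le c\,\mu(E)^\theta.
\]
Thus $\mu\{g>\alpha\}\le(c/\alpha)^{1/(1-\theta)}$. Put
$q=2/(1-\theta)$. As $g\le M$, it follows that $\norm g_{L^q(\mu)}$ is
bounded by a constant depending only on $M$.

Finally, suppose that $C$ satisfies the Weiss condition, and take $K$
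from Theorem~\ref{thm:main}(b). The output $y(t)=CT(t)x$ tends to $0$
at infinity and has derivative $-CT(t/2)AT(t/2)x$. Therefore
\[
 \norm{y(t)}\le 2K\int_{t/2}^\infty s^{-3/2}g(s)\,\ud s
 =2Kt^{-1/2}\int_{1/2}^\infty s^{-3/2}g(ts)\,\ud s.
\]
This majorant is continuous and non-increasing in $t$, so it also
dominates $y^*$. Minkowski's inequality and the dilation invariance of
$\mu$ give $\norm y_{2,q}\le4\sqrt2\,K\norm g_{L^q(\mu)}$.
\end{proof}

\medskip

\noindent\textbf{Beyond analyticity.}
The proof of Theorem~\ref{thm:main} uses the bound on $tAT(t)$ once,
in its first display. Haak \cite{H} asks whether (a) and (c) remain
equivalent on Hilbert spaces for semigroups that are not analytic. The
arguments above do not decide this question.

\end{document}
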